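# A finite linear pencil for the isolated eigenvalues of finitely representable quasi-Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=T(a)+E$ be a semi-infinite quasi-Toeplitz matrix acting on $\ell^2$, where $T(a)$ is Toeplitz with lower and upper bandwidths $m,n\ge1$, and $E$ vanishes outside its leading $k\times(k+n)$ block, $k\ge m$. Bini, Iannazzo, Meini, Meng and Robol associated a nonlinear eigenvalue problem with each component of the complement of the curve $a(\mathbb T)$. We replace these problems by one explicit linear pencil of order $(k+n)M$, where $M=\binom{m+n}{m}$. Every eigenvalue of $A$ that is not interior to the set of eigenvalues, on or off the curve, is an eigenvalue of the pencil. A rank test discards the spurious ones. For generic data, no pencil of order less than $kM$ with entries rational in the data captures even one of these eigenvalues. The pencil shows that $A$ has at most $(k+n)M$ isolated eigenvalues. For large $m=n$ we construct matrices with at least $k\,m^{c\log m}$ of them, for a constant $c>0$. Hence no linearization of polynomial size exists in general.

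## 1 Introduction

Given a Laurent polynomial $a(z)=\sum_{i=-m}^na_iz^i$, with $m,n\ge1$ and $a_{-m}a_n\ne0$, let $T(a)=(a_{j-i})_{i,j\ge1}$. Adding a matrix $E$ with finitely many nonzero entries gives a finitely representable quasi-Toeplitz (QT) matrix $A=T(a)+E$. Such matrices describe random walks, difference schemes and lattice models on a half-line. We refer to [5] for the theory of $T(a)$ and to [4] for computation with QT matrices.

The eigenvalues of $A$ on $\ell^2$ were studied by Bini, Iannazzo, Meini, Meng and Robol [3]. Let $\mathbb T$ be the unit circle. Their main result [3, Theorem 3.1] associates with each component of $\mathbb C\setminus a(\mathbb T)$ a finite nonlinear eigenvalue problem (NEP) $WV(\lambda)\beta=0$. Here $V(\lambda)$ is built from the zeros of $a(z)-\lambda$ in the open unit disk. The NEP is solved by Newton's method, started at the eigenvalues of a finite section of $A$. The points of $a(\mathbb T)$ are left out, the number of isolated eigenvalues is not estimated, and there is no guarantee that all of them are found.

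Related equations in the zeros of the symbol appear in [2], [7] and [10]. More recently, Koekenbier and Schulz-Baldes [11] described the outliers of locally perturbed block Toeplitz matrices through determinants indexed by subsets of the eigenvalues of a transfer matrix. These formulations are also nonlinear in $\lambda$.

### 1.1 Main results

For $k\ge m$, let $\mathcal Q(m,n,k)$ be the set of QT matrices whose correction $E$ vanishes outside the leading $k\times(k+n)$ block. Every finitely representable QT matrix belongs to such a set. Put $M=\binom{m+n}m$.

We call an eigenvalue of $A$ *exceptional* if it is not an interior point of the set of eigenvalues. This includes all isolated eigenvalues, also those on $a(\mathbb T)$ or in a region of negative winding number. We call an eigenvalue *discrete* if it is isolated in the whole spectrum.

Our main result, Theorem 3.2, concerns an explicit pencil
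$$L(\lambda)=L_0+\lambda L_1\quad\text{of order }(k+n)M,$$
obtained from the entries of $A\in\mathcal Q(m,n,k)$ by rational operations. Every exceptional eigenvalue of $A$ is an eigenvalue of $L$. At a discrete eigenvalue, the Jordan blocks of $A$ are among those of $L$. No genericity is assumed, and $L$ may be singular. A rank test, valid at every $\lambda\in\mathbb C$, removes the spurious eigenvalues of $L$ and provides the eigenvectors. Thus no initial approximations are needed.

The order of $L$ is optimal up to the factor $1+n/k$ among rational constructions (Theorem 4.1). For algebraically independent data, a pencil with entries rational in the data that captures one exceptional eigenvalue must have all the eigenvalues of $L$, and there are at least $kM$ of them.

Finally, let $\nu(m,n,k)$ be the largest number of distinct discrete eigenvalues of a matrix in $\mathcal Q(m,n,k)$. We prove that
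$$\nu(m,n,k)\le(k+n)M,\qquad \nu(1,n,k)=k(n+1),\qquad \nu(m,m,k)\ge k\,m^{c\log m}.$$
The last inequality holds for $k\ge m\ge m_0$, with absolute constants $c>0$ and $m_0$. It excludes linearizations of polynomial size, however they are constructed. We do not close the gap between the upper and the lower bound. We do show that an upper bound $2^{m^{o(1)}}$ on $\nu(m,m,m)$ would prove Valiant's conjecture on the permanent and the determinant.

Some of our tools are borrowed. The rank test is a matching argument of the kind used in [3], [7], [10]. Compound matrices of companion matrices are classical in the study of Toeplitz determinants, see [1]. The action of the coefficients of a polynomial factor on an exterior power is studied by Laksov and Thorup [13]. The lower bound uses a theorem on parametric shortest paths [6], [14], [8], and the link with the permanent adapts an argument of Koiran, Portier, Tavenas and Thomassé [12]. To our knowledge, the pencil, its optimality and the superpolynomial lower bound are new.

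### 1.2 Paper organization

Section 2 collects facts on pencils and compound matrices. Section 3 derives the rank test and the linearization. Section 4 deals with the order of the pencil, and Section 5 with the number of eigenvalues. Section 6 lists some open problems.

## 2 Preliminaries

Let $A\in\mathcal Q(m,n,k)$ and $d=m+n$. Denote by $H$ the leading $k\times(k+n)$ submatrix of $A$, and let $J=[I_k,0]$ have the same size. A semicolon separates block rows. The shift $Z$ on $\ell^2$ is defined by $(Zv)_i=v_{i+1}$. We factor
$$b_\lambda(z):=z^m(a(z)-\lambda)=s_\lambda(z)u_\lambda(z),$$
where $s_\lambda$ is monic, of degree $p(\lambda)$, and collects the zeros of modulus less than 1.

The curve $a(\mathbb T)$ is the essential spectrum of $A$. On each component of its complement, $p(\lambda)$ is constant and the coefficients of $s_\lambda$ and $u_\lambda$ are holomorphic. On the unbounded component, $p(\lambda)=m$. See [3] and [5] for these facts.

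A multiple zero $\xi$ of $b_\lambda$ satisfies $a'(\xi)=0$ and $\lambda=a(\xi)$. Hence $b_\lambda$ has simple zeros for all but finitely many $\lambda$.

### 2.1 Eigenvalues of pencils

The normal rank of a pencil $L(\lambda)$ is $\max_\lambda\operatorname{rank}L(\lambda)$. An *eigenvalue* of $L$ is a point of $\mathbb C$ where the rank is smaller than the normal rank. If $\det L\not\equiv0$, this is the usual notion. In general the eigenvalues can be computed by the staircase algorithm [16].

Near a point $\lambda_0$, multiplication on both sides by invertible holomorphic factors reduces a holomorphic matrix function to a diagonal form with entries $(\lambda-\lambda_0)^{\kappa}$ or $0$. The positive exponents $\kappa$ are its *partial multiplicities* at $\lambda_0$. For a pencil of normal rank $\varrho$, their sum over all $\lambda_0$ is the degree of the greatest common divisor of the minors of order $\varrho$. This sum is therefore at most $\varrho$.

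Partial multiplicities are also defined for holomorphic Fredholm operator functions that are invertible in a punctured neighborhood of $\lambda_0$. They are unchanged by invertible holomorphic factors and by direct sums with an identity. For $A-\lambda I$ they are the sizes of the Jordan blocks at $\lambda_0$ [9, Chapter XI].

### 2.2 Compound matrices

Let $F(\lambda)$ be the $d\times d$ companion matrix of $b_\lambda/a_n$, with ones on the superdiagonal and the negated coefficients in the last row. If $b_\lambda(\xi)=0$, then
$$F(\lambda)x(\xi)=\xi x(\xi),\qquad x(\xi)=(1,\xi,\dots,\xi^{d-1})^T.$$

Let $\mathcal C_m(X)$ be the $M\times M$ matrix of the minors of order $m$ of a $d\times d$ matrix $X$. Its rows and columns are indexed by the $m$-element subsets $\alpha$ of $\{1,\dots,d\}$. By the Cauchy–Binet formula, $\mathcal C_m(XY)=\mathcal C_m(X)\mathcal C_m(Y)$. Define $S_0(\lambda),\dots,S_m(\lambda)$ by
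$$\mathcal C_m(zI-F(\lambda))=\sum_{j=0}^mS_j(\lambda)z^j.$$

When $b_\lambda$ has simple zeros $\xi_1,\dots,\xi_d$, we write
$$s^\alpha(z)=\prod_{i\in\alpha}(z-\xi_i)=\sum_{j=0}^ms_j^\alpha z^j,\qquad \mathcal V=\mathcal C_m([x(\xi_1),\dots,x(\xi_d)]).$$

**Lemma 2.1.** *Each $S_j(\lambda)$ has degree at most 1 in $\lambda$. If $b_\lambda$ has simple zeros, then $\mathcal V^{-1}S_j(\lambda)\mathcal V=\operatorname{diag}_\alpha(s_j^\alpha)$.*

*Proof.* The variable $\lambda$ occurs only in the entry $(d,m+1)$ of $F(\lambda)$, and with degree 1. So every minor of $zI-F(\lambda)$ has degree at most 1 in $\lambda$. For the second claim, diagonalize $zI-F(\lambda)$ by $[x(\xi_1),\dots,x(\xi_d)]$, apply $\mathcal C_m$, and compare the coefficients of $z^j$. ∎

## 3 Computational analysis

### 3.1 A nonlinear eigenvalue problem on the whole plane

For a monic polynomial $s(z)=\sum_{j=0}^ps_jz^j$ with $p\le d$, define the $(d-p)\times(k+n)$ matrix $R(s)$ by
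$$(R(s)y)_i=\sum_{j=0}^ps_jy_{k-m+i+j},\qquad i=1,\dots,d-p.$$
Set
$$\mathcal X(s)=\ker R(s),\qquad \Phi(\lambda,s)=\begin{bmatrix}H-\lambda J\\ R(s)\end{bmatrix}.$$

A vector $y$ lies in $\mathcal X(s)$ exactly when the functional $z^j\mapsto y_{k-m+1+j}$, on polynomials of degree less than $d$, annihilates the multiples of $s$. Therefore $\dim\mathcal X(s)=k-m+p$, and $\mathcal X(\sigma)\subset\mathcal X(s)$ whenever $\sigma$ divides $s$. If $s$ has simple zeros, then
$$\mathcal X(s)=\mathbb C^{k-m}\oplus\operatorname{span}\{x(\xi):s(\xi)=0\}.\tag{1}$$

Split $v\in\ell^2$ as $[v';v'']$ with $v'\in\mathbb C^{k+n}$, and let $p=p(\lambda)$. The first $k$ components of $(A-\lambda I)v$ form $(H-\lambda J)v'$, and the others form $u_\lambda(Z)s_\lambda(Z)Z^{k-m}v$.

The first $d-p$ components of $s_\lambda(Z)Z^{k-m}v$ form $R(s_\lambda)v'$. The remaining ones can be written as $Y_\lambda v'+\Lambda_\lambda v''$, where
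$$\Lambda_\lambda=\prod_{s_\lambda(\xi)=0}(I-\xi Z^T),$$
with the zeros repeated according to multiplicity. Hence
$$A-\lambda I=\operatorname{diag}\bigl(I_k,u_\lambda(Z)\bigr)\;\operatorname{diag}\bigl(\Phi(\lambda,s_\lambda),I\bigr)\begin{bmatrix}I_{k+n}&0\\ Y_\lambda&\Lambda_\lambda\end{bmatrix}.\tag{2}$$

The last factor is invertible, since the zeros of $s_\lambda$ have modulus less than 1. The first factor is injective, since $Z-\xi I$ is injective on $\ell^2$ for $|\xi|\ge1$. It is invertible if $\lambda\notin a(\mathbb T)$. We have proved the following.

**Proposition 3.1.** *Let $A\in\mathcal Q(m,n,k)$. For every $\lambda\in\mathbb C$, the map $y\mapsto[y;-\Lambda_\lambda^{-1}Y_\lambda y]$ is an isomorphism from $\ker\Phi(\lambda,s_\lambda)$ onto $\ker(A-\lambda I)$.*

Two consequences will be used below. First, in a component $\Omega$ of $\mathbb C\setminus a(\mathbb T)$, the eigenvalues are the common zeros of the minors of order $k+n$ of $\Phi(\lambda,s_\lambda)$. So they either fill $\Omega$ or have no accumulation point in it. Second, in the unbounded component the spectrum is the zero set of $\det\Phi(\lambda,s_\lambda)$, so all the eigenvalues there are discrete.

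Proposition 3.1 also corrects a point in the arXiv version of [3]. There, eigenvectors are sought among the sequences that satisfy the Toeplitz recurrence from their first component on. This is justified when $E$ vanishes below row $m$. Otherwise the free components $\mathbb C^{k-m}$ in (1) may be needed, as Example 3.3 shows.

### 3.2 Reduction to a linear eigenvalue problem

For $s$ of degree $m$ we have $R(s)=\sum_{j=0}^ms_jR_j$, where the $n\times(k+n)$ matrix $R_j$ has ones in the positions $(i,k-m+i+j)$ and zeros elsewhere. Replacing the scalar $s_j$ by the matrix $S_j(\lambda)$ in $\Phi$ gives
$$L(\lambda)=\begin{bmatrix}(H-\lambda J)\otimes I_M\\ \sum_{j=0}^mR_j\otimes S_j(\lambda)\end{bmatrix}.\tag{3}$$
By Lemma 2.1, this is a linear pencil of order $(k+n)M$. When $b_\lambda$ has simple zeros, the same lemma gives
$$\det L(\lambda)=\prod_\alpha\det\Phi(\lambda,s^\alpha).\tag{4}$$

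Some factors in (4) may vanish identically, and at an eigenvalue of $A$ the degree of $s_\lambda$ may differ from $m$. The pencil nevertheless detects all the exceptional eigenvalues.

**Theorem 3.2.** *Let $A\in\mathcal Q(m,n,k)$, and let $L$ be the pencil (3).*

1. *Every exceptional eigenvalue of $A$ is an eigenvalue of $L$.*
2. *If $\lambda_0$ is a discrete eigenvalue of $A$, then the sizes of its Jordan blocks, with repetitions, occur among the partial multiplicities of $L$ at $\lambda_0$.*
3. *The matrix $A$ has at most $(k+n)M$ exceptional eigenvalues, the discrete ones being counted with their algebraic multiplicity.*

*Proof.* We first construct a projector. Let $\lambda_0$ be an exceptional eigenvalue and $p=p(\lambda_0)$. Choose $r_0\in(0,1)$ larger than the moduli of the zeros of $s_{\lambda_0}$. For $\lambda$ in a small disk $\mathcal D$ centered at $\lambda_0$, the polynomial $b_\lambda$ has exactly $p$ zeros in $|z|<r_0$ and none on $|z|=r_0$. We may assume that all its zeros are simple on $\mathcal D'=\mathcal D\setminus\{\lambda_0\}$.

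Number the zeros in $|z|<r_0$ as $\xi_1,\dots,\xi_p$. Let $\sigma_\lambda=\prod_{i\le p}(z-\xi_i)$, and let $P(\lambda)$ be the corresponding spectral projector of $F(\lambda)$. Both are holomorphic on $\mathcal D$. Moreover, $\sigma_\lambda$ divides $s_\lambda$, and $\sigma_{\lambda_0}=s_{\lambda_0}$.

The range of $\widehat P(\lambda)=\operatorname{diag}(I_{k-m},P(\lambda))$ is $\mathcal X(\sigma_\lambda)$. On $\mathcal D'$ this is (1). At $\lambda_0$ it follows from the continuity of $R(\sigma_\lambda)\widehat P(\lambda)$ and the equality of the dimensions.

Let $\Pi(\lambda)$ be the coefficient of $t^p$ in $\mathcal C_m(I+(t-1)P(\lambda))$. It is holomorphic on $\mathcal D$. On $\mathcal D'$, the matrix $\mathcal V$ diagonalizes this compound, with diagonal entries $t^{|\alpha\cap\{1,\dots,p\}|}$. Thus
$$\mathcal V^{-1}\Pi(\lambda)\mathcal V=\operatorname{diag}_\alpha(\delta_\alpha),\qquad \delta_\alpha=\begin{cases}1&\text{if }\alpha\supset\{1,\dots,p\},\\0&\text{otherwise.}\end{cases}\tag{5}$$

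*Part 1.* The disk $\mathcal D$ contains a point $\lambda$ that is not an eigenvalue of $A$. At that point,
$$\ker\Phi(\lambda,\sigma_\lambda)\subset\ker\Phi(\lambda,s_\lambda)=\{0\}.$$
Hence $p\le m$, and some minor of order $k+n$ of $\Phi(\lambda,\sigma_\lambda)$ is not identically zero. After shrinking $\mathcal D$, the matrix $\Phi(\lambda,\sigma_\lambda)$ is injective on $\mathcal D'$. We may also assume that the leading $k\times k$ block of $H-\lambda J$ is invertible there.

Fix $\lambda\in\mathcal D'$. The map $H-\lambda J$ is onto $\mathbb C^k$, and it is injective on $\mathcal X(\sigma_\lambda)$, which has dimension $k-m+p$. This subspace and the vectors $[0;x(\xi_i)]$, $i>p$, span $\mathbb C^{k+n}$. So we can adjoin $m-p$ of these vectors to $\mathcal X(\sigma_\lambda)$ and keep injectivity. In other words, there is a set $\alpha\supset\{1,\dots,p\}$ for which $\Phi(\lambda,s^\alpha)$ is invertible.

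Let $\varphi(\lambda)$ be the row of $\mathcal V^{-1}$ with index $\alpha$, scaled to unit norm. Lemma 2.1 and (5) give
$$(I_{k+n}\otimes\varphi(\lambda))L(\lambda)=\Phi(\lambda,s^\alpha)(I_{k+n}\otimes\varphi(\lambda)),\qquad \varphi(\lambda)\Pi(\lambda)=\varphi(\lambda).$$
In particular, $I_{k+n}\otimes\varphi(\lambda)$ annihilates $\ker L(\lambda)$. Along a suitable sequence tending to $\lambda_0$, the rows $\varphi(\lambda)$ converge to a unit row $\varphi_0$, and $\varphi_0\Pi(\lambda_0)=\varphi_0$.

Suppose that $\lambda_0$ is not an eigenvalue of $L$. Then $L$ has constant rank near $\lambda_0$, so the orthogonal projector onto its kernel is continuous there. Passing to the limit, we find
$$(I_{k+n}\otimes\varphi_0)\ker L(\lambda_0)=\{0\}.\tag{6}$$

By Proposition 3.1, there is $y\ne0$ in $\ker\Phi(\lambda_0,\sigma_{\lambda_0})$. Set $y(\lambda)=\widehat P(\lambda)y$, so that $y(\lambda_0)=y$. We claim that
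$$\sum_{j=0}^m\bigl(R_jy(\lambda)\bigr)\otimes\bigl(S_j(\lambda)\Pi(\lambda)\bigr)=0\qquad(\lambda\in\mathcal D).\tag{7}$$
For $\lambda\in\mathcal D'$, apply the left-hand side to the column $\mathcal V_\alpha$ of $\mathcal V$. The result is $\delta_\alpha\,(R(s^\alpha)y(\lambda))\otimes\mathcal V_\alpha$. It vanishes, since $\delta_\alpha=1$ implies $y(\lambda)\in\mathcal X(\sigma_\lambda)\subset\mathcal X(s^\alpha)$. By continuity, (7) holds at $\lambda_0$ too.

From (7) and $(H-\lambda_0J)y=0$, the vector $y\otimes\Pi(\lambda_0)\varphi_0^*$ lies in $\ker L(\lambda_0)$. Its image under $I_{k+n}\otimes\varphi_0$ is $y\neq0$. This contradicts (6).

*Part 2.* The curve $a(\mathbb T)$ lies in the spectrum and has no isolated points, so $\lambda_0\notin a(\mathbb T)$. Near $\lambda_0$ we then have $\sigma_\lambda=s_\lambda$, and the outer factors in (2) are holomorphic and invertible. Since $A-\lambda I$ is invertible in a punctured neighborhood of $\lambda_0$, the matrix $\Phi(\lambda,s_\lambda)$ is square, that is, $p=m$. By (2), its partial multiplicities at $\lambda_0$ are the sizes of the Jordan blocks of $A$.

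By (5), Lemma 2.1 and continuity, $\Pi(\lambda)$ is a projector of rank one, and $S_j\Pi=\Pi S_j=s_j(\lambda)\Pi$. Here $s_j(\lambda)$ are the coefficients of $s_\lambda$. Near $\lambda_0$, the matrix
$$\Pi(\lambda)\Pi(\lambda_0)+(I-\Pi(\lambda))(I-\Pi(\lambda_0))$$
is holomorphic and invertible, and it conjugates $\Pi(\lambda)$ to $\Pi(\lambda_0)$. So a holomorphic similarity brings all the $S_j(\lambda)$ to the form $\operatorname{diag}(s_j(\lambda),\widetilde S_j(\lambda))$. Consequently, $L(\lambda)$ is holomorphically equivalent to $\operatorname{diag}(\Phi(\lambda,s_\lambda),\widetilde L(\lambda))$ for some $\widetilde L$. This proves the claim.

*Part 3* follows from parts 1 and 2 and the bound in Section 2.1. ∎

The theorem gives a direct procedure. One computes the eigenvalues of $L$ and keeps those at which $\Phi(\lambda,s_\lambda)$ has a nonzero kernel. The result is a finite list of eigenvalues of $A$ that contains all the exceptional ones. To decide whether a component $\Omega$ is filled by eigenvalues, it suffices to apply the same test at one point of $\Omega$ that is not an eigenvalue of $L$.

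For the matrices of Tests 1 and 2 in [3], the pencil has order 1000 and 3600, respectively. For comparison, [3] reports that one case of Test 2 needs finite sections of order above $1.6\cdot10^6$ to reach machine precision without Newton refinement.

**Example 3.3.** Let $a(z)=z^{-1}+z$ and $A=\operatorname{diag}(t,T(a))\in\mathcal Q(1,1,2)$. Then
$$\Phi(\lambda,z-\xi)=\begin{bmatrix}t-\lambda&0&0\\0&-\lambda&1\\0&-\xi&1\end{bmatrix},$$
and (4) gives $\det L(\lambda)=(t-\lambda)^2b_\lambda(\lambda)=(t-\lambda)^2$. The pencil finds the eigenvalue $t$, also when $t\in a(\mathbb T)=[-2,2]$. The eigenvector $(1,0,0,\dots)^T$ is not a multiple of $(\xi^j)_j$ for a zero $\xi$ of $b_t$, so a Vandermonde basis misses it.

## 4 The order of the pencil

We now show that, for generic data, a rational construction cannot avoid the spurious eigenvalues of $L$.

The *data* of $A$ are $a_{-m},\dots,a_n$ and the entries of $H$. Fix a countable subfield $\mathbb F$ of $\mathbb C$, which accounts for the constants that a construction may use. Almost all data are algebraically independent over $\mathbb F$. Moreover, $A$ has a discrete eigenvalue for a nonempty open set of data. Indeed, if $h_{11}$ is much larger than the other data, then $A/h_{11}$ is close to a projector of rank one.

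**Theorem 4.1.** *Let the data of $A\in\mathcal Q(m,n,k)$ be algebraically independent over $\mathbb F$, and let $\mathbb K$ be the field they generate over $\mathbb F$. Then $\det L(\lambda)$ is irreducible in $\mathbb K[\lambda]$ and has degree at least $kM$.*

*Consequently, if a pencil with coefficients in $\mathbb K$ has one exceptional eigenvalue of $A$ among its eigenvalues, then it has all the eigenvalues of $L$. In particular it has at least $kM$ rows and columns.*

*Proof.* Regard the data and $\lambda$ as indeterminates, and put $D=\det L$. Let $\mathbb K_0=\mathbb F(a,\lambda)$, and let $\mathbb K_1$ be the splitting field of $b_\lambda$ over $\mathbb K_0$. The polynomial $b_\lambda/a_n$ is the generic monic polynomial of degree $d$ over $\mathbb F(a_n,\lambda)$. So the Galois group of $\mathbb K_1/\mathbb K_0$ is the full symmetric group.

Formulas (1) and (4) hold over $\mathbb K_1$. Thus $D=\prod_\alpha f_\alpha$, where $f_\alpha=\det\Phi(\lambda,s^\alpha)\in\mathbb K_1[H]$, and the Galois group permutes the $f_\alpha$ transitively.

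Write $R(s^\alpha)=[R',R'']$, where $R''$ is $n\times n$ and unit lower triangular. Taking a Schur complement gives
$$f_\alpha=\det(HU_\alpha-\lambda I_k),\qquad U_\alpha=[I_k;-(R'')^{-1}R'].\tag{8}$$
The affine map $H\mapsto HU_\alpha-\lambda I_k$ is onto the $k\times k$ matrices. After an invertible affine change of variables, $f_\alpha$ is therefore the generic determinant of order $k$, which is irreducible.

If $\alpha\ne\alpha'$, then by (1) there is a vector in $\mathcal X(s^\alpha)\setminus\mathcal X(s^{\alpha'})$. Choose a value of $H$ over $\mathbb K_1$ such that $H-\lambda J$ annihilates this vector and is injective on $\mathcal X(s^{\alpha'})$. At this value, $f_\alpha=0\ne f_{\alpha'}$. So the $f_\alpha$ are pairwise nonproportional.

A nonconstant factor of $D$ in $\mathbb K_0[H]$ is divisible by one $f_\alpha$, and hence by all of them. Thus $D$ is irreducible in $\mathbb K_0[H]$.

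It follows that, in any factorization of $D$ in $\mathbb F(a)[\lambda,H]$, one factor does not depend on $H$. By (8), $D=(t-\lambda)^{kM}$ for $H=tJ$. That factor then divides both $\lambda^{kM}$ and $(1-\lambda)^{kM}$, so it is a unit. The same specialization shows that $\deg_\lambda D\ge kM$. By Gauss's lemma, $D$ is irreducible in $\mathbb K[\lambda]$.

By Theorem 3.2, $D$ is, up to a scalar, the minimal polynomial over $\mathbb K$ of every exceptional eigenvalue $\lambda_0$. Suppose that a pencil over $\mathbb K$ of normal rank $\varrho$ has the eigenvalue $\lambda_0$. Then $D$ divides all its minors of order $\varrho$. Hence every zero of $D$ is an eigenvalue of that pencil, and $\varrho\ge\deg D\ge kM$. ∎

## 5 Counting the eigenvalues

Theorem 3.2 gives $\nu(m,n,k)\le(k+n)M$. In this section we look for matrices with many discrete eigenvalues.

### 5.1 The case $m=1$

Here $M=n+1$, and the coefficient of $k$ in the upper bound is attained for every symbol.

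**Proposition 5.1.** *We have $\nu(1,n,k)=k(n+1)$. For any symbol $a$ with $m=1$, any $k(n+1)$ distinct points of modulus greater than $\max_{\mathbb T}|a|$ are discrete eigenvalues of some $T(a)+E\in\mathcal Q(1,n,k)$.*

*Proof.* For $s=z-\xi$, the matrix $HU$ in (8) has columns $H_1,\dots,H_{k-1}$ and $\sum_{j=0}^n\xi^jH_{k+j}$, where $H_j$ is the $j$-th column of $H$. Hence
$$\det(\lambda I-HU)=\lambda^k-\sum_{i=0}^{k-1}\sum_{j=0}^nc_{ij}\lambda^i\xi^j.$$
The coefficients $c_{ij}$ can be prescribed freely, by making $HU$ a companion matrix.

Substitute $\lambda=a(\xi)$ and multiply by $\xi^k$. The result is a polynomial $f(\xi)$ of degree at most $k(n+1)$ with $f(0)=a_{-1}^k$. Every discrete eigenvalue equals $a(\xi)$ for a zero $\xi$ of $f$. This gives the upper bound.

The $k(n+1)$ functions $a(\xi)^i\xi^j$ in the sum are linearly independent, since $a(\xi)=\lambda$ has $n+1$ distinct solutions for generic $\lambda$. So they form a basis of the span of $\xi^{1-k},\dots,\xi^{nk}$. Thus every $f$ of degree at most $k(n+1)$ with $f(0)=a_{-1}^k$ occurs.

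For each prescribed point $\lambda_l$ we have $s_{\lambda_l}=z-\xi_l$ with $\xi_l\ne0$. Take $f=a_{-1}^k\prod_l(1-\xi/\xi_l)$ and apply Proposition 3.1. ∎

### 5.2 Symbols with zeros of high order

The lower bound for large $m$ rests on the following observation. A zero of $a$ of order $2h$ on $\mathbb T$ introduces the function $(-\lambda)^{1/(2h)}$ into the NEP. Products of such functions, for different primes $h$, provide exponentially many different powers of $-\lambda$.

Let $h_1,\dots,h_r$ be positive integers with sum $m$, and let $\tau_1,\dots,\tau_r\in\mathbb T$ be distinct. Put
$$a(z)=\prod_{i=1}^r\Bigl(2-\frac z{\tau_i}-\frac{\tau_i}z\Bigr)^{h_i}.\tag{9}$$
Then $n=m$, and $b(z):=z^ma(z)$ is a nonzero scalar multiple of $\prod_i(z-\tau_i)^{2h_i}$. Since $a\ge0$ on $\mathbb T$, the set $\Omega_0=\mathbb C\setminus[0,\infty)$ lies in the unbounded component of $\mathbb C\setminus a(\mathbb T)$.

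We use corrections with $m$ rows, for which the formulation of [3, Section 3.2] is convenient. We restate it in terms of polynomials. Let $w=W(1,z,z^2,\dots)^T$ be a vector of $m$ polynomials. Let $\Delta_w(\lambda)$ be the determinant of the $m\times m$ matrix of the coefficients of their remainders modulo $s_\lambda$. This function is holomorphic on $\Omega_0$.

If $\Delta_w(\lambda)=0$, then a nonzero linear functional $\chi$ on $\mathbb C[z]$ annihilates the entries of $w$ and the multiples of $s_\lambda$. The sequence $y_j=\chi(z^{j-1})$ satisfies $s_\lambda(Z)y=0$ and $Wy=0$. Hence $y\in\ell^2$, and $Z^my\ne0$ because $s_\lambda(0)\ne0$.

Let $B$ be the upper triangular Toeplitz matrix with first row $(a_{-m},\dots,a_{-1})$. If $W=[-B,E_1]$ and $E=[E_1;0]$, then $b_\lambda(Z)y=0$ gives
$$(T(a)+E-\lambda I)Z^my=[Wy;0]=0.\tag{10}$$
For such $W$, every zero of $\Delta_w$ in $\Omega_0$ is therefore a discrete eigenvalue of $T(a)+E$.

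**Lemma 5.2.** *Let $G_0,G_1\in\mathbb C^{r\times r}$ and, with principal branches, let*
$$g(\mu)=\det\bigl(G_0+G_1\operatorname{diag}(\mu^{1/(2h_1)},\dots,\mu^{1/(2h_r)})\bigr),\qquad\mu\in\mathbb C\setminus(-\infty,0].$$
*Assume that $g\not\equiv0$ and that $g$ has at least $\zeta$ distinct zeros. Then, for every $k\ge m$, some matrix in $\mathcal Q(m,m,k)$ with symbol (9) and with $E$ vanishing below row $m$ has at least $\zeta k/(2m)$ distinct discrete eigenvalues.*

*Proof.* Put $\lambda=-\varepsilon\mu$ and $\rho_i=\varepsilon^{1/(2h_i)}$, where $0<\varepsilon\le1$. The limits below are taken for $\varepsilon\to0$, uniformly for $\mu$ in compact subsets of $\mathbb C\setminus(-\infty,0]$. We write $\mathfrak i$ for the imaginary unit.

*Step 1: the zeros of $s_\lambda$.* For $z=\tau_ie^{\mathfrak i\rho_i\theta}$, we have
$$\varepsilon^{-1}(a(z)-\lambda)\to c_i\theta^{2h_i}+\mu$$
locally uniformly in $\theta$, with $c_i>0$. The zeros of the limit are $(\mu/c_i)^{1/(2h_i)}\omega$, where $\omega^{2h_i}=-1$. They are simple and not real. Since $|\arg\mu|<\pi$, those in the upper half-plane correspond to the $h_i$ values of $\omega$ with $\operatorname{Im}\omega>0$.

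By Hurwitz's theorem, $s_\lambda$ has the $h_i$ zeros
$$\xi=\tau_i+\rho_i\bigl(\mathfrak i\tau_i(\mu/c_i)^{1/(2h_i)}\omega+o(1)\bigr),\qquad\operatorname{Im}\omega>0.$$
As $i$ varies, these are all its zeros.

Let $q_i(x)$ be the monic polynomial whose zeros are the $h_i$ numbers $(\xi-\tau_i)/\rho_i$. Its coefficients are holomorphic in $\mu$ and converge. The sum of its zeros tends to $\kappa_i\mu^{1/(2h_i)}$, where $\kappa_i\ne0$ because all the $\omega$ lie in the upper half-plane. Hence the coefficient of $x^{h_i-1}$ in $x^{h_i}\bmod q_i$ tends to $\kappa_i\mu^{1/(2h_i)}$.

For a vector $w$ of $m$ polynomials, let $\Gamma(w)$ be the $m\times m$ matrix whose $l$-th row lists the coefficients of $w_l(\tau_i+\rho_ix)\bmod q_i$, for $i=1,\dots,r$. By the Chinese remainder theorem, $\Delta_w(-\varepsilon\mu)=0$ if and only if $\det\Gamma(w)=0$.

*Step 2: one group of zeros.* For $0\le j\le h_i$, let $e_{ij}$ be the polynomial of degree less than $2m$ such that
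$$e_{ij}\equiv(z-\tau_i)^j\bmod(z-\tau_i)^{2h_i},\qquad e_{ij}\equiv0\bmod(z-\tau_l)^{2h_l}\quad(l\ne i).$$
Set $\hat e_{ij}=\rho_i^{-j}e_{ij}$. Since $\rho_l^{2h_l}=\varepsilon$ and $\rho_i^{-j}\le\varepsilon^{-1/2}$, we have, coefficientwise,
$$\hat e_{ij}(\tau_l+\rho_lx)=\delta_{il}x^j+O(\varepsilon^{1/2}).$$

Let $w^\varepsilon$ consist of the $m-r$ polynomials $\hat e_{ij}$ with $j\le h_i-2$, followed by
$$\sum_{i=1}^r\bigl((G_0)_{li}\,\hat e_{i,h_i-1}+(G_1)_{li}\,\kappa_i^{-1}\hat e_{i,h_i}\bigr),\qquad l=1,\dots,r.$$
The coefficients of $\varepsilon^{1/2}w^\varepsilon$ are bounded for $0<\varepsilon\le1$.

In the limit, the first $m-r$ rows of $\Gamma(w^\varepsilon)$ are the unit rows associated with the pairs $(i,j)$, $j\le h_i-2$. On the remaining columns, the last $r$ rows tend to the matrix that defines $g$. Therefore $\det\Gamma(w^\varepsilon)\to\pm g(\mu)$.

Now fix a vector $w$ of polynomials and a number $\eta>0$, and put
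$$\widetilde w=bw+\eta\varepsilon^{1/2}w^\varepsilon.\tag{11}$$
Since $b(\tau_l+\rho_lx)=O(\varepsilon)$, the matrix $\eta^{-1}\varepsilon^{-1/2}\Gamma(\widetilde w)$ has the same limit as $\Gamma(w^\varepsilon)$. By Hurwitz's theorem, for small $\varepsilon$ the function $\Delta_{\widetilde w}$ is not identically zero and has at least $\zeta$ distinct zeros in $\Omega_0$ of modulus $O(\varepsilon)$.

*Step 3: repetition at smaller scales.* We claim that for every $K\ge1$ there is $w$ of degree less than $2mK$ such that $\Delta_w\not\equiv0$ has at least $K\zeta$ distinct zeros in $\Omega_0$. For $K=1$, use (11) with $w=0$.

Suppose that $w$ is given for $K$. Since $b\equiv\lambda z^m$ modulo $s_\lambda$, we have
$$\Delta_{bw}(\lambda)=\pm(\lambda s_\lambda(0))^m\Delta_w(\lambda),$$
so these two functions have the same zeros in $\Omega_0$. Surround $K\zeta$ of them by disjoint closed disks in $\Omega_0$, with no zeros on the boundaries.

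By Rouché's theorem, there is $\eta>0$ such that $\Delta_{\widetilde w}$ has a zero in each disk for all $\varepsilon\in(0,1]$. For small $\varepsilon$, the $\zeta$ zeros given by Step 2 lie outside these disks. Since $\deg\widetilde w<2m(K+1)$, the claim follows.

Finally, take $K=\lfloor k/(2m)\rfloor+1$. A small perturbation makes the leading $m\times m$ block of $W$ invertible and keeps at least $K\zeta$ distinct zeros. Multiplication on the left by a constant invertible matrix then gives $W=[-B,E_1]$, where $E_1$ has $2mK-m\le k+m$ columns. The lemma follows from (10). ∎

The lemma converts positive zeros of determinants with very large exponents into eigenvalues.

**Proposition 5.3.** *There is an absolute constant $c_0$ with the following property. Let $N\ge2$, let $\Psi_1,\dots,\Psi_N$ be square complex matrices of a common order $N'\le N$, and let $\beta_1,\dots,\beta_N$ be integers in $[0,2^N]$. Assume that*
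$$\psi(x)=\det\sum_{j=1}^Nx^{\beta_j}\Psi_j$$
*is not identically zero and has at least $\zeta$ distinct positive zeros. Then $\nu(m,m,k)\ge\zeta k/(2m)$ for all $k\ge m\ge c_0N^6$. The bound is realized by matrices as in Lemma 5.2.*

*Proof.* Let $\pi_1,\dots,\pi_N$ be the first $N$ primes, and let $Q\ge2^N$ be their product. By the Chinese remainder theorem, there are integers $c_{ji}$ such that
$$\frac{\beta_j}Q+N=c_{j0}+\sum_{i=1}^N\frac{c_{ji}}{\pi_i},\qquad 0\le c_{ji}<\pi_i\quad(i\ge1).$$
Necessarily $1\le c_{j0}\le N+1$. For $x>0$ and $\mu=x^{2Q}$, this gives
$$\mu^{N/2}x^{\beta_j}=\prod_{l=1}^{l_j}\mu^{1/(2h_{jl})},$$
where the list $h_{j1},\dots,h_{jl_j}$ contains $c_{j0}$ ones and $c_{ji}$ copies of $\pi_i$. By Chebyshev's estimate $\pi_N=O(N\log N)$,
$$\sum_lh_{jl}\le N+1+\sum_i\pi_i^2=O(N^4).$$

Consider the following square linear system in the unknowns $y_{jl}\in\mathbb C^{N'}$:
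$$y_{j1}=y_{11}\ \ (j\ge2),\qquad y_{j,l+1}=\mu^{1/(2h_{jl})}y_{jl}\ \ (l<l_j),\qquad\sum_j\mu^{1/(2h_{jl_j})}\Psi_jy_{jl_j}=0.$$
It has a nonzero solution exactly when $\psi(x)=0$. Its matrix has the form required in Lemma 5.2, with the integer $h_{jl}$ attached to each component of $y_{jl}$.

The sum of all the attached integers is $O(N^6)$. We raise it to $m$ by adding scalar unknowns with $h=1$, each with an equation that sets it to zero. Lemma 5.2 completes the proof. ∎

### 5.3 A superpolynomial lower bound

We need a result that goes back to Carstensen [6] and to Mulmuley and Shah [14]. A complete proof of the version below is given by Gajjar and Radhakrishnan [8, Theorem 1].

**Theorem 5.4 ([8]).** *There is $c_1>0$ such that, for all large $N$, some directed acyclic graph on $N$ vertices, with a source, a sink and edge weights $\gamma_e+\beta_et$, has the following properties. The numbers $\gamma_e,\beta_e$ are rational, with numerators and denominators of $O(\log^3N)$ bits. The minimum weight of a path from the source to the sink, as a function of $t\in\mathbb R$, has at least $N^{c_1\log N}$ linear pieces.*

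**Theorem 5.5.** *There are constants $c>0$ and $m_0$ such that*
$$\nu(m,m,k)\ge k\,m^{c\log m}\qquad\text{for all }k\ge m\ge m_0.$$
*The matrices can be chosen with $T(a)$ Hermitian positive semidefinite and with $E$ vanishing below row $m$.*

*Proof.* Take the graph of Theorem 5.4 and multiply all the weights by the product of the denominators. The $\beta_e$ become integers of $O(N^2\log^3N)$ bits.

Choose points $t_1<\dots<t_q$, with $q\ge N^{c_1\log N}$, in the interiors of distinct linear pieces. Every shortest path at $t_j$ has the slope of the corresponding piece. A small generic perturbation of the $\gamma_e$ makes one of these paths, $\mathcal P_j$, the unique shortest path at $t_j$. The paths $\mathcal P_j$ are distinct, since their slopes are.

Give the edges independent uniform random signs $\epsilon_e=\pm1$. The products of the signs along $\mathcal P_j$ and $\mathcal P_{j+1}$ differ with probability $1/2$. So we can fix the signs in such a way that the products differ for at least $(q-1)/2$ indices $j$.

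For $0<\vartheta<1$, let $\Theta(x)$ be the adjacency matrix with entries $\epsilon_e\vartheta^{\gamma_e}x^{\beta_e}$. It is nilpotent, so $\det(I-\Theta(x))=1$. The source–sink entry of $(I-\Theta(x))^{-1}$ is
$$\sum_{\mathcal P}\ \prod_{e\in\mathcal P}\epsilon_e\vartheta^{\gamma_e}x^{\beta_e},$$
where $\mathcal P$ runs over the paths from the source to the sink. If $\vartheta$ is small enough, the term of $\mathcal P_j$ determines the sign of this sum at $x=\vartheta^{t_j}$, for every $j$. So the sum is not identically zero and has at least $(q-1)/2$ distinct positive zeros.

By Cramer's rule, the sum is, up to sign, a minor of order $N-1$ of $I-\Theta(x)$. Multiply the corresponding submatrix by $x^{\max_e|\beta_e|}$. For large $N$, Proposition 5.3 applies with $N^3$ in place of $N$, and yields
$$\nu(m,m,k)\ge\frac{k\,(N^{c_1\log N}-1)}{4m}\qquad\text{for }k\ge m\ge c_0N^{18}.$$
It remains to take $N=\lfloor m^{1/19}\rfloor$. ∎

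Theorem 5.5 bears on a question in [3], which asks how large a finite section must be for its eigenvalues to lead Newton's method to all the isolated eigenvalues. Each starting value produces at most one eigenvalue. Hence no order polynomial in $m$, $n$ and $k$ is sufficient in general.

Our last result identifies an obstacle to lowering the upper bound to the level of Theorem 5.5. Valiant's conjecture [15] states that the permanent of order $N$ is not the determinant of a matrix of order $N^{O(1)}$ whose entries are complex affine functions of the variables. The argument follows [12, Section 3]. It does not rely on the conjecture formulated in [12], which has recently been disproved [17].

**Proposition 5.6.** *If Valiant's conjecture is false, then $\nu(m,m,m)\ge2^{m^{c'}}$ for some $c'>0$ and all large $m$.*

*Proof.* Consider
$$\sum_{e\in\{0,1\}^r}\ \prod_{i=0}^{r-1}(1-e_i+e_ix_i)\prod_{i,j=0}^{r-1}(1-e_ie_j+e_ie_jy_{ij}).$$
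This is a sum over the Boolean cube of a formula of polynomial size. By Valiant's completeness theorem [15], it is the permanent of a matrix of order $r^{O(1)}$ whose entries are variables or constants. If the conjecture is false, it is also the determinant of an affine matrix of order $r^{O(1)}$.

Substitute $x_0=-x$, $x_i=x^{2^i}$ for $i\ge1$, and $y_{ij}=4^{-2^{i+j}}$. We obtain
$$\psi(x)=\sum_{j=0}^{2^r-1}(-1)^j4^{-j^2}x^j,$$
in the form required by Proposition 5.3, with $N=r^{O(1)}$.

For integers $0\le l<2^r$, the value $\psi(16^l)=4^{l^2}\sum_j(-1)^j4^{-(j-l)^2}$ has sign $(-1)^l$, because $2\sum_{i\ge1}4^{-i^2}<1$. So $\psi$ has $2^r-1$ positive zeros. Apply Proposition 5.3 with $k=m$ and with $r$ the integer part of a sufficiently small power of $m$. ∎

## 6 Conclusions and open problems

All the isolated eigenvalues of a finitely representable QT matrix, including those on $a(\mathbb T)$, can be obtained from one explicit linear pencil followed by a rank test. The order of the pencil is linear in the size $k$ of the correction, and it is optimal up to the factor $1+n/k$ among rational constructions. A superpolynomial dependence on the bandwidths is unavoidable for any construction.

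The growth of $\nu(m,m,k)/k$ remains undetermined between $m^{c\log m}$ and $2\binom{2m}m$. Our examples use symbols with zeros of high order on $\mathbb T$. It would be interesting to know how the largest number of eigenvalues grows with $k$ for a fixed generic symbol.

The results concern exact arithmetic, and we have not run numerical experiments. The conditioning of the pencil, and eigensolvers that exploit its Kronecker structure, are left for future work.
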